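# A Short Proof for Bandit Online Optimization with Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Tan and Li [2023] state two theorems on bandit online optimization with switching cost, one for Greedy Search and one for Alternating Search. We prove the first from a one-step contraction, without following the offline optimal trajectory. The proof needs a weaker hypothesis and lowers the limiting competitive ratio to 1. The second theorem is false as stated: we give a one-dimensional counterexample with Gaussian noise. After two changes to Alternating Search, a similarly short argument gives the claimed rate, again with limiting ratio 1.

## 1 INTRODUCTION

In many online control problems, a learner pays both for its current state and for moving there. At time $t$ it picks $x_t$ and pays $f(x_t)+c(x_t,x_{t-1})$. Shi et al. [2023] study the bandit version, in which $f$ and $c$ are unknown and $f$ is observed with noise. Let ALG be the learner's total cost and OPT the offline optimum. Their two theorems assert that, with high probability,

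$$
\text{Greedy Search (GS):}\quad \mathrm{ALG}-\psi_1\mathrm{OPT}\le\tilde O(T^{g(2d)}),\qquad \psi_1=\frac{\max\{1+\eta^2/\lambda,\ \eta\}}{1-\eta^2/\lambda},\tag{1}
$$

$$
\text{Alternating Search (AS):}\quad \mathrm{ALG}-\psi_2\mathrm{OPT}\le\tilde O(T^{(g(d)+1)/2}),\qquad \psi_2=\max\{1+2\eta^3/\lambda,\ 2\eta^2\}.\tag{2}
$$

Here $g$ depends on the kernel, $\eta$ and $\lambda$ describe the costs, and (1) assumes $\eta^2/\lambda<1$.

The original proof of (1) compares each decision with the offline optimal decision of the same round, so it must control the switching cost between two moving trajectories. This can be avoided. Since $f$ is fixed, we can compare every decision with its minimizer $x^*$. All we then need to know about the optimum is that $\mathrm{OPT}\ge Tf(x^*)$. Our results, summarized in Table 1, are the following.

- We prove (1) at full strength for the unchanged algorithm, with $\psi_1$ replaced by 1 and under a weaker condition (Section 4).
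- We disprove (2). We then prove it, with $\psi_2$ replaced by 1, for a modified AS, and for the unchanged AS when there is no noise (Section 5).

| Algorithm | Ratio in Shi et al. [2023] | This paper |
|---|---|---|
| GS | $\psi_1+\tilde O(T^{g(2d)-1})$ if $\eta^2<\lambda$ | $1+\tilde O(T^{g(2d)-1})$ if $\min\{\eta,\eta^2\}<\lambda$ |
| AS | $\psi_2+\tilde O(T^{(g(d)-1)/2})$ | Counterexample |
| Modified AS | Not considered | $1+\tilde O(T^{(g(d)-1)/2})$ |

Table 1: Competitive ratios when $f$ is bounded below by a positive constant.

### 1.1 RELATED WORKS

#### 1.1.1 Online Optimization with Switching Cost

Lin et al. [2020] combined a growth condition with an approximate triangle inequality to handle known, time-varying, non-convex costs. Bounding a move by routing it through the minimizers is the idea behind their analysis of the algorithm that ignores switching cost, which Zhang et al. [2021] refined. Our Lemma 2 is the stationary form of that idea.

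Bayesian optimization with a known movement metric is studied by Ramesh et al. [2022] and by Chen and Al Kontar [2024]. The latter remark informally that movement can die out by itself when the optimum is clearly unique. Inequality (7) below makes this quantitative under our assumptions.

#### 1.1.2 Bayesian Optimization

The analysis of optimism through information gain is due to Srinivas et al. [2010]. GS can be viewed as the contextual method of Krause and Ong [2011], with the previous state as context. The confidence bound comes from Abbasi-Yadkori et al. [2011], Abbasi-Yadkori [2012] and Chowdhury and Gopalan [2017]. For its noiseless version, see Lyu et al. [2019].

Our counterexample exploits the unreliability of the best noisy observation. This weakness is known in the context of expected improvement; see Wang et al. [2025].

## 2 PROBLEM FORMULATION

Given $x_0\in\mathcal X\subseteq\mathbb R^d$, the learner chooses $x_1,\dots,x_T\in\mathcal X$. After choosing $x_t$, it sees $f(x_t)+\varepsilon_t$ and $c(x_t,x_{t-1})$.

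**Assumption 1.** *The $\varepsilon_t$ are independent and centered, with $\mathbb E e^{s\varepsilon_t}\le e^{R^2s^2/2}$ for all real $s$. Observations of $c$ are exact.*

Put $\mathrm{ALG}=\sum_{t=1}^T[f(x_t)+c(x_t,x_{t-1})]$. Let OPT be the least value of this sum over all trajectories from $x_0$, and let $CR=\mathrm{ALG}/\mathrm{OPT}$. Let $x^*$ minimize $f$, and define

$$
\Delta(x)=f(x)-f(x^*),\qquad \mathrm{Reg}=\mathrm{ALG}-Tf(x^*).
$$

The costs will be nonnegative, so $\mathrm{OPT}\ge Tf(x^*)\ge0$. Therefore

$$
\mathrm{ALG}-\psi\,\mathrm{OPT}\le \mathrm{Reg}\qquad\text{for every }\psi\ge1,\tag{3}
$$

and it suffices to bound Reg.

## 3 PRELIMINARY: HOW TO BOUND THE ESTIMATION ERROR

Fix $\delta\in(0,1)$ and $\omega=1+2/T\in[1,3]$. Kernels are normalized by $k(z,z)\le1$, as in Chowdhury and Gopalan [2017]. Let $h$ have norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $k$. Suppose we observe $y_t=h(z_t)+\varepsilon_t$, where each $z_t$ is determined by the past.

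With $K_t=[k(z_i,z_j)]_{i,j\le t}$ and $k_t(z)=[k(z_i,z)]_{i\le t}$, the Gaussian process posterior has

$$
\mu_t(z)=k_t(z)^\top(K_t+\omega I)^{-1}y_{1:t},\qquad
\sigma_t^2(z)=k(z,z)-k_t(z)^\top(K_t+\omega I)^{-1}k_t(z).\tag{4}
$$

The maximal information gain and the confidence parameter are

$$
\gamma_n=\sup_{z_1,\dots,z_n}\tfrac12\log\det(I+K_n/\omega),\qquad
\beta_t=B+R\sqrt{2(\gamma_{t-1}+1+\log(1/\delta))}.
$$

We call $L_t=\mu_{t-1}-\beta_t\sigma_{t-1}$ the lower confidence bound (LCB), and $e_t=2\beta_t\sigma_{t-1}(z_t)$ its width.

**Lemma 1.**

*(a) With probability at least $1-\delta$, for all $t$ we have $L_t\le h$ everywhere and $h(z_t)\le L_t(z_t)+e_t$.*

*(b) For every $n$, $\sum_{t\le n}e_t\le7\beta_n\sqrt{n\gamma_n}$.*

*(c) For exact observations, take $\beta_t=B$ and replace $(K_t+\omega I)^{-1}$ in (4) by $K_t^{-1}$, read as a pseudo-inverse if $K_t$ is singular. Then (a) and (b) hold surely.*

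These estimates are standard, and the original analysis also rests on them. Section A of the Supplementary Material proves them for completeness.

We keep the rate notation of Shi et al.: for the kernels used on a $d$-dimensional domain, $g(d)$ is a common exponent with $B\sqrt{n\gamma_n}+\sqrt n\,\gamma_n=\tilde O(n^{g(d)})$. (The Matérn value quoted there is the exponent of the first summand only. We use the definition.) Thus the bound in (b) is $\tilde O(n^{g(d)})$.

## 4 HOW TO AVOID THE OFFLINE TRAJECTORY: GREEDY SEARCH

GS applies Section 3 to $h(x,y)=f(x)+c(x,y)$, with a kernel $k'$ on $\mathcal X\times\mathcal X$ and $z_t=(x_t,x_{t-1})$. It plays

$$
x_t\in\arg\min_{x\in\mathcal X}L_t(x,x_{t-1}).
$$

The remaining assumptions of Shi et al. are as follows, for all $x,y,z\in\mathcal X$ and some $\lambda,\eta>0$.

**Assumption 2.** *$\Delta(x)\ge\lambda c(x,x^*)$, and $f(x^*)\ge0$.*

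**Assumption 3.** *$c(x,z)\le\eta(c(x,y)+c(y,z))$ and $c(x,z)\le\eta(c(x,y)+c(z,y))$.*

**Assumption 4.** *$0\le c(x,y)\le D$.*

They imply that a move between two good points is cheap. Put $\rho=\min\{\eta,\eta^2\}/\lambda$.

**Lemma 2.** *For all $x,y\in\mathcal X$,*

$$
c(x,y)\le\rho\,(\Delta(x)+\Delta(y)).\tag{5}
$$

*Proof.* Assumption 3 gives $c(x,y)\le\eta(c(x,x^*)+c(y,x^*))$. Assumptions 2 and 4 give $c(x^*,x^*)=0$, so the case $y=x^*$ reads $c(x,x^*)\le\eta c(x,x^*)$. By Assumption 2, then, $c(x,x^*)\le\min\{1,\eta\}\Delta(x)/\lambda$. Substitute this into the first inequality. □

**Theorem 1.** *Let Assumptions 1–4 hold with $\rho<1$, and let $\|h\|_{k'}\le B$. With probability at least $1-\delta$, GS satisfies*

$$
\mathrm{Reg}\le\frac{D+7\beta_T\sqrt{T\gamma_T}}{1-\rho}=\tilde O(T^{g(2d)}).
$$

*In particular, (1) holds whenever $\eta^2/\lambda<1$.*

*Proof.* On the event of Lemma 1(a), the choice of $x_t$ gives

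$$
h(x_t,x_{t-1})-e_t\le L_t(x_t,x_{t-1})\le L_t(x^*,x_{t-1})\le f(x^*)+c(x^*,x_{t-1}).
$$

Let $r_t=h(x_t,x_{t-1})-f(x^*)$, so that $r_t\ge\Delta(x_t)\ge0$ and $\mathrm{Reg}=\sum_t r_t$. Then $r_1\le D+e_1$. For $t\ge2$, (5) gives $c(x^*,x_{t-1})\le\rho\Delta(x_{t-1})$, and hence

$$
r_t\le\rho\,r_{t-1}+e_t.\tag{6}
$$

Summing yields $(1-\rho)\,\mathrm{Reg}\le D+\sum_te_t$, and Lemma 1(b) gives the bound. Finally, (1) follows from (3), since $\rho\le\eta^2/\lambda$ and $\psi_1\ge1$. □

**Corollary 1.** *If also $f\ge C>0$, then on the same event $CR\le1+\tilde O(T^{g(2d)-1})$.*

*Proof.* Take $\psi=1$ in (3) and divide by $\mathrm{OPT}\ge CT$. □

Thus, when $g(2d)<1$, the competitive ratio of GS tends to 1 despite the switching cost.

## 5 HOW TO CHOOSE THE PIVOT: ALTERNATING SEARCH

AS runs $M$ epochs. Epoch $m$ has $m$ rounds, so $T=M(M+1)/2$. Let $L^f_t$ be the LCB for $f$ built from all past observations, with kernel $k^f$ and with $\delta/M$ in place of $\delta$. Epoch $m$ proceeds as follows.

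1. **Pivot.** If $m\ge2$, let $v_m$ be the past point with the smallest noisy observation of $f$, and put $c_m=c(\cdot,v_m)$.
2. **Limited exploration (LE).** In each of the first $m-1$ rounds, play a minimizer of $L^f_t+2\eta L^c_t$. Here $L_t^c$ is the noiseless LCB for $c_m$, built from this epoch's observations with a kernel $k^{c_m}$. As in Shi et al., the learner is assumed to observe $c_m(x_t)$.
3. **Unlimited exploration (UE).** In the last round, play a minimizer $u_m$ of $L^f_t$.

Theorem 2 of Shi et al. claims (2) with probability at least $1-3\delta$, under Assumptions 1–4 and the bounds $\|f\|_{k^f},\|c_m\|_{k^{c_m}}<B$. The obstacle is the pivot rule. A bad pivot can be sampled so much more often than other points that its luckiest observation stays the smallest.

**Proposition 1.** *Let $\mathcal X=[1/4,1]$, $f(x)=x$ and $c(x,y)=|x-y|$, with i.i.d. $N(0,1)$ noise. Take $B=2$, $\eta=\lambda=R=D=1$, and*

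$$
k^f(x,y)=xy,\qquad k^{c_m}(x,y)=|x-v_m|\,|y-v_m|.
$$

*All the hypotheses above hold, with $g(1)=1/2$ and $\psi_2=3$. Yet for every fixed $\delta$, with probability tending to 1 as $M\to\infty$, AS satisfies*

$$
\mathrm{ALG}-3\,\mathrm{OPT}\ge T/4-2M-3\qquad\text{and}\qquad CR\ge4-o(1).
$$

*Proof.* See Section B of the Supplementary Material. □

This refutes both Theorem 2 and Corollary 2 of Shi et al. We therefore define **modified AS** by keeping the epochs and the LE rule and making two changes.

- The pivot is $v_m=u_{m-1}$.
- The point $u_m$ minimizes the LCB for $f$ built from the earlier UE rounds alone, with parameter $\delta$. In other words, $u_1,u_2,\dots$ is a run of IGP-UCB [Chowdhury and Gopalan, 2017].

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\|f\|_{k^f}\le B$ and $\|c_m\|_{k^{c_m}}\le B$ for all $m$. With probability at least $1-2\delta$, modified AS satisfies $\mathrm{Reg}=\tilde O(T^{(g(d)+1)/2})$. In particular, it satisfies (2). No condition on $\rho$ is needed.*

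*Proof.* Write $g=g(d)$. Since $|f|\le B$, we have $\mathrm{Reg}\le(2B+D)T$, so we may assume $g\le1$. By (5), every trajectory satisfies

$$
\mathrm{Reg}\le D+(1+2\rho)\sum_{t=1}^T\Delta(x_t).\tag{7}
$$

With probability at least $1-2\delta$, Lemma 1(a) holds for both LCBs of $f$. Work on this event.

In a UE round, comparing $u_m$ with $x^*$ bounds $\Delta(u_m)$ by the width. Lemma 1(b) then gives $U:=\sum_{m\le M}\Delta(u_m)=\tilde O(M^g)$.

In an LE round of epoch $m$, let $e_t^f$ and $e_t^c$ be the widths of $L_t^f$ and $L_t^c$. Comparing $x_t$ with $x^*$ gives

$$
f(x_t)+2\eta c(x_t,v_m)\le f(x^*)+2\eta c(x^*,v_m)+e^f_t+2\eta e^c_t.
$$

By (5), it follows that $\Delta(x_t)\le2\eta\rho\,\Delta(u_{m-1})+e^f_t+2\eta e^c_t$.

By Lemma 1(b) and (c), the $e^f_t$ sum to $\tilde O(T^g)$ overall, and the $e^c_t$ sum to $\tilde O(M^g)$ in each epoch. There are $M$ epochs of at most $M$ rounds, so

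$$
\sum_{t=1}^T\Delta(x_t)\le(1+2\eta\rho M)\,U+\tilde O(T^g)+\tilde O(M^{1+g})=\tilde O(T^{(1+g)/2}).
$$

Now apply (7) and (3). □

**Corollary 2.** *If also $f\ge C>0$, then on the same event $CR\le1+\tilde O(T^{(g(d)-1)/2})$.*

*Proof.* As for Corollary 1. □

The second change is not always needed. Suppose the original UE rule is kept. Extra observations only decrease $\sigma$, so the variance bound behind Lemma 1(b), applied to the UE points, gives $U\le7\beta_T\sqrt{M\gamma_M}$. This is $\tilde O(M^g)$ whenever $\beta_T$ is polylogarithmic, as it is for the squared exponential kernel or for $R=0$. Moreover, the proof uses the pivot rule only through $f(v_m)\le f(u_{m-1})$, which the original rule satisfies when $R=0$. Hence Theorem 2 holds for the unchanged AS in the noiseless case.

## 6 CONCLUSION

Comparing each decision with the fixed point $x^*$ reduces the guarantee for Greedy Search to the contraction (6) and removes its multiplicative loss. The guarantee for Alternating Search fails under noise, but the same comparison proves it for the modified algorithm. Finally, (7) and Lemma 1 show that IGP-UCB run on $f$ alone has $\mathrm{Reg}=\tilde O(T^{g(d)})$. Under Assumptions 1–4, these rates can therefore be reached without learning the switching cost at all.

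## SUPPLEMENTARY MATERIAL

### A PROOF OF LEMMA 1

We use the method of mixtures as in Abbasi-Yadkori et al. [2011], mixing one step at a time (compare Flynn et al. [2023]). In the RKHS, put $\phi(z)=k(z,\cdot)$, $\phi_t=\phi(z_t)$, and

$$
V_t=\omega I+\sum_{j\le t}\phi_j\otimes\phi_j,\qquad S_t=\sum_{j\le t}\varepsilon_j\phi_j,\qquad Q_t=\langle S_t,V_t^{-1}S_t\rangle.
$$

If $\Phi$ denotes evaluation at $z_1,\dots,z_t$, then $\Phi^*(K_t+\omega I)^{-1}=V_t^{-1}\Phi^*$. So (4) becomes

$$
\mu_t-h=V_t^{-1}(S_t-\omega h),\qquad \sigma_t^2(z)=\omega\langle\phi(z),V_t^{-1}\phi(z)\rangle.
$$

Since $V_t\succeq\omega I$ and $\omega\ge1$, Cauchy–Schwarz gives

$$
|\mu_t(z)-h(z)|\le(B+\sqrt{Q_t})\,\sigma_t(z).\tag{8}
$$

Put $q_t=\sigma_{t-1}^2(z_t)/\omega\in[0,1]$. Taking successive Schur complements gives

$$
\prod_{j\le t}(1+q_j)=\det(I+K_t/\omega)\le e^{2\gamma_t}.\tag{9}
$$

**(a)** If $R=0$, then $Q_t=0$ and (8) suffices. Otherwise, put $b_t=\langle\phi_t,V_{t-1}^{-1}S_{t-1}\rangle$. The Sherman–Morrison formula gives

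$$
Q_t-Q_{t-1}=\varepsilon_t^2-\frac{(\varepsilon_t-b_t)^2}{1+q_t}.
$$

Define $W_t=e^{Q_t/(2R^2)}\prod_{j\le t}(1+q_j)^{-1/2}$. Integrating over an auxiliary variable $G\sim N(b_t,R^2q_t)$, we obtain

$$
\frac{W_t}{W_{t-1}}=\mathbb E_G\exp\Big(\frac{\varepsilon_t^2-(\varepsilon_t-G)^2}{2R^2}\Big)=\mathbb E_G\exp\Big(\frac{\varepsilon_tG}{R^2}-\frac{G^2}{2R^2}\Big).
$$

By Assumption 1 and Tonelli's theorem, the right side has conditional mean at most 1 given the past. So $W_t$ is a nonnegative supermartingale with $W_0=1$. By Ville's maximal inequality, the probability that it ever reaches $1/\delta$ is at most $\delta$. Outside that event, (9) gives $Q_t\le2R^2(\gamma_t+\log(1/\delta))$ for all $t$. Then (8) gives $|\mu_{t-1}-h|\le\beta_t\sigma_{t-1}$, which proves (a).

**(b)** Since $q\le2\log(1+q)$ on $[0,1]$, (9) gives

$$
\sum_{t\le n}\sigma_{t-1}^2(z_t)\le4\omega\gamma_n\le12\gamma_n.
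$$

Now apply Cauchy–Schwarz, using $\beta_t\le\beta_n$ and $2\sqrt{12}<7$.

**(c)** Let $P_t$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_t$. The noiseless posterior has $\mu_t=P_th$ and $\sigma_t(z)=\|(I-P_t)\phi(z)\|$. Hence

$$
|h(z)-\mu_t(z)|=|\langle h,(I-P_t)\phi(z)\rangle|\le B\sigma_t(z).
$$

The positive operator $\omega V_t^{-1}$ is the identity on the orthogonal complement of that span, so $I-P_t\preceq\omega V_t^{-1}$. The noiseless variance is therefore at most the variance in (4), and (b) carries over. □

### B PROOF OF PROPOSITION 1

Assumptions 1–4 hold with $x^*=1/4$. Each kernel has rank one, so $\gamma_n\le\frac12\log(1+n)$. The functions $f$ and $c_m$ have norm 1 in their respective spaces.

Take two independent i.i.d. $N(0,1)$ sequences $(\xi_i)$ and $(\zeta_j)$, the same for every $M$. Use $\xi_i$ as the noise at the $i$-th play of the point 1, and $\zeta_j$ at the $j$-th play away from 1. The past determines which sequence is read next, so this realizes the required noise law.

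By (4), $L^f_t(x)=\ell_tx$, where

$$
\ell_t=\frac{\sum_{j<t}x_jy_j}{\omega+\sum_{j<t}x_j^2}-\beta_t\sqrt{\frac{\omega}{\omega+\sum_{j<t}x_j^2}}.
$$

By Lemma 1(a), the event $E=\{\ell_t\le1\text{ for all }t\}$ has probability at least $1-\delta/M$.

**Step 1: on $E$, an epoch with pivot 1 has at most two plays away from 1.** In such an epoch $k^{c_m}(1,\cdot)=0$, so observations at 1 leave $L^c_t(x)=-2(1-x)$. One observation elsewhere determines $c_m$, after which $L_t^c(x)=1-x$. The LE objective is thus affine in $x$. Its slope is $\ell_t+4$ before the first play away from 1, and $\ell_t-2<0$ afterwards. So at most one LE round plays away from 1, and the UE round adds at most one more.

**Step 2: for fixed $n$, the event $F_n$ that the first $n$ epochs play only 1 has probability tending to 1.** As long as only 1 has been played, any pivot equals 1, and

$$
\ell_t\le\max_{i\le t}|1+\xi_i|-\beta_t/\sqrt t.
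$$

Since $\beta_t\ge\sqrt{2\log M}$, with probability tending to 1 the right side is below $-4$ for all $t\le n(n+1)/2$. Both the LE and the UE objective then have negative slope, and by induction all these rounds play 1.

**Step 3: the pivot stays at 1.** For $m\ge4$, define

$$
A_m=\Big\{1+\min_{i\le m(m-3)/2}\xi_i<\min_{j\le2m}\zeta_j\Big\}.
$$

For an i.i.d. standard normal sequence, the minimum of the first $N$ terms divided by $\sqrt{2\log N}$ tends to $-1$ almost surely [Embrechts et al., 1997, Section 3.5]. The two sides in $A_m$ are therefore asymptotic to $-2\sqrt{\log m}$ and $-\sqrt{2\log m}$. Hence $H_n=\bigcap_{m\ge n}A_m$, which does not depend on $M$, has probability tending to 1 as $n\to\infty$.

Fix $n\ge4$ and work on $E\cap F_n\cap H_n$. We claim that for $n\le m\le M$, the first $m$ epochs contain at most $2m$ plays away from 1. For $m=n$ this follows from $F_n$. If it holds for some $m<M$, then 1 has been played at least $m(m+1)/2-2m=m(m-3)/2$ times. By $A_m$ and $f\ge0$, the smallest observation was made at 1. So $v_{m+1}=1$, and Step 1 gives the claim for $m+1$.

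Consequently $\mathrm{ALG}\ge T-2M$ on $E\cap F_n\cap H_n$. Letting $M\to\infty$ and then $n\to\infty$ shows that $\Pr(\mathrm{ALG}\ge T-2M)\to1$. Moving to $1/4$ and staying there shows that $\mathrm{OPT}\le T/4+1$. Both conclusions follow. □
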